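# The Maximal Code Size over a Block Fading Channel with CSIT and CSIR under a Long Term Power Constraint, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest number $M^*$ of messages that can be sent in $n$ uses of a real, i.i.d. block fading Gaussian channel whose gains are known at both ends. The coherence length, the average error probability $\epsilon\in(0,1)$ and the long term power constraint $\bar P$ are fixed. We assume that the gain $H$ is not constant, that $\log(1+H)$ has finite moments, and that $H$ does not concentrate at the water filling cutoff. This covers Rayleigh fading, and non-constant finite valued fading at all but finitely many powers. We determine $\log M^*$ up to a bounded term, for causal knowledge at the transmitter, non-causal knowledge, and every look-ahead in between. The limiting rate is the water filling capacity at power $\bar P/(1-\epsilon)$, and the leading loss is of order $\sqrt{n\log n}$. This improves the long term lower bound of Deekshith and Sharma and corrects their long term upper bound.

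## I. Introduction

A battery powered transmitter with a delay requirement must finish each codeword by a deadline, but its energy matters only on average. If it has channel state information (CSIT), it can move energy between the blocks of a codeword, and also between codewords. We ask how many messages this freedom allows when the receiver also knows the channel (CSIR).

Without a deadline, water filling over time is optimal [1]. With a few very long fading blocks, the problem is one of minimizing outage [2]. When a codeword spans many short blocks, both the noise and the fading limit the rate, and finite blocklength methods [3] are needed.

Deekshith and Sharma [4] studied this regime for finite valued fading. Under the long term constraint, their lower and upper bounds (Theorems 2 and 4 there) have the form $n\mathbf C(\bar P)+O(\sqrt n)$, with different coefficients of $\sqrt n$. Here $\mathbf C$ is the water filling capacity. Deekshith, Shenoy and Sharma [5, Theorem 2] extended the lower bound to general complex fading. They also gave an upper bound matching it to $o(\sqrt n)$, stated for a restricted class of power allocation policies.

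We briefly review other related work. Dispersions are known for coherent fading without CSIT [6] and for discrete channels with state [7]. On the Gaussian channel without fading, averaging the power over messages raises the limiting rate to the capacity at $\bar P/(1-\epsilon)$, because a fraction $\epsilon$ of the messages can be left unsent [8, Theorem 77]. The closest result to ours is that of Yang, Caire, Durisi and Polyanskiy [9]. They found the $\sqrt{n\log n}$ term for that channel and for quasi-static fading, with remainder $O(\sqrt n)$, improvable to $o(\sqrt n)$ without fading. Output feedback and finer power constraints are treated in [10] and [11]. The skewness correction at small error probabilities is treated in [12], and deadline scheduling without decoding errors in [13].

Our contribution is an expansion of $\log M^*$ with remainder $O(1)$, under assumptions (A1)–(A3) below. For causal CSIT it includes exact terms of orders $\log n$ and $\log\log n$. The main difficulty is that an arbitrary encoder may choose its power, and the time at which it gives up, as a function of the message and the past gains.

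Several ideas are borrowed. Switching the transmitter off comes from [2], [8], [9], and the random coding union bound and auxiliary output laws from [3]. Tilted output laws are classical in the theory of error exponents [14]. Mixtures of output laws with summable weights appear in [15]. Our water level update is a linear price correction of the kind used in [16], and its role in the upper bound is a form of martingale duality [17].

Section II gives the model. Sections III and IV state the lower and upper bounds, Section V gives an example, and Section VI concludes. The proofs are in the appendices.

## II. Model and Notation

A codeword occupies $B$ blocks of $n_c$ channel uses, so $n=Bn_c$. We fix $n_c$ and let $B$ grow. In block $b$,
$$\underline Y_b=H_b\underline X_b+\underline Z_b\in\mathbb R^{n_c}.$$
The noise symbols are i.i.d. $\mathcal N(0,1)$; any other variance can be absorbed into the gains. The gains $H_b\ge0$ are i.i.d. copies of $H$, independent of the noise. We write $\mathbf X,\mathbf Y,\mathbf H$ for the whole vectors and $H^t=(H_1,\dots,H_t)$.

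Logarithms are natural and $\mathbb V$ denotes variance. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Let
$$C(g)=\tfrac12\log(1+g),\qquad \mathcal L(g)=\frac g{1+g},\qquad V(g)=\mathcal L(g)-\tfrac12\mathcal L(g)^2 .$$

Fix $\bar P>0$ and $\epsilon\in(0,1)$, and put $P=\bar P/(1-\epsilon)$. Let $\lambda$ be the water level for power $P$, so that $\mathbb E(\lambda-H^{-2})^+=P$, and let $G=(\lambda H^2-1)^+$. We assume:

- **(A1)** $H$ is not almost surely constant.
- **(A2)** $\mathbb E[(\log(1+H))^p]<\infty$ for every $p\ge1$.
- **(A3)** $\mathbb P(|\lambda H^2-1|\le t)=O(t)$ as $t\downarrow0$.

For finite valued fading, (A2) is automatic. In that case (A3) says that no state equals $\lambda^{-1/2}$, which excludes finitely many values of $P$.

Let $\mu_0=\mathbb P(G>0)$ and $\mu_k=\mathbb E[\mathcal L(G)^k]$ for $k\ge1$. Define
$$\mathbf C(P)=\mathbb E\,C(G),\qquad \mathbf V=\mathbb E\,V(G),\qquad a=\frac P{2\lambda}=\frac{\mu_1}2,\qquad \kappa=\frac{\phi(\Phi^{-1}(\epsilon))}{1-\epsilon},$$
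$$\mathbf K_1=1+\frac{3\mu_2-2\mu_3}{12\mathbf V}-\frac{\mathbf V}{\mu_0},\qquad \mathbf K_2=\frac{n_c\,\mathbb V[C(G)]}{\mu_0}.$$
For large $n$, put
$$\nu=\sqrt{n\mathbf V},\qquad z=\sqrt{\log\frac{na^2}{2\pi\mathbf V}},\qquad s=\frac z\nu ,$$
so that $na\,\phi(z)=\nu$. Also put
$$\mathbf V_n'=\mathbb V\Big[C(G)-\tfrac12\mathcal L(G)+s\Big(\tfrac14\mathcal L(G)^2-\frac{\mathbf V}{\mu_0}\mathcal L(G)\Big)\Big].$$
This has a positive limit, because $C-\mathcal L/2$ is strictly increasing and $G$ is not constant. For $0\le\ell\le B$, our bounds are expressed through
$$\begin{aligned}\Theta(n,\ell)={}&n\mathbf C(P)-\sqrt{n\mathbf V}\Big(z+\frac{\bar\Phi(z)}{\phi(z)}\Big)+\kappa n_c\sqrt{\ell\,\mathbf V_n'}\\&+\mathbf K_1\log n-\mathbf K_2\log\frac{n}{n_c\ell+\sqrt{n/\log n}} .\end{aligned}\tag{1}$$

## III. Maximal Coding Rate: Lower Bound

The message is uniform on a set of size $M$ and independent of the channel. In a code with *look-ahead* $\ell$, the input $\underline X_b$ is a function of the message and $H^{\min(b+\ell,B)}$. Thus $\ell=0$ is the causal model of [4], and $\ell=B$ is non-causal CSIT. The decoder observes $(\mathbf Y,\mathbf H)$. The long term constraint is
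$$\mathbf{LT}:\qquad \mathbb E\big[\|\mathbf X\|^2\mid\text{message}\big]\le n\bar P\quad\text{for every message}.$$
Let $M^*_\ell$ be the largest size of such a code with average error probability at most $\epsilon$.

**Theorem 1.** *Assume (A1)–(A3), and fix $n_c$, $\bar P$ and $\epsilon\in(0,1)$. There is a constant $K$ such that, for all large $B$ and all $0\le\ell\le B$,*
$$\log M_\ell^*\ge\Theta(n,\ell)-K .$$

*Proof.* See Appendix A. ∎

The encoder is deterministic. It uses the first gains that it sees to abandon the codeword with probability close to $\epsilon$. Otherwise it adjusts the water level block by block, so that the accumulated information approaches a fixed target.

## IV. Maximal Coding Rate: Upper Bound

**Theorem 2.** *Under the assumptions of Theorem 1, there is a constant $K$ such that, for all large $B$ and all $0\le\ell\le B$,*
$$\log M_\ell^*\le\Theta(n,\ell)+K .$$
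*This remains true if the encoder is randomized and the constraint is also averaged over the messages.*

*Proof.* See Appendix B. ∎

The two theorems determine $M_\ell^*$ up to a constant factor. For the causal model they give the following.

**Corollary 1.** *Under (A1)–(A3),*
$$\log M_0^*=n\mathbf C\Big(\frac{\bar P}{1-\epsilon}\Big)-\sqrt{n\mathbf V}\Big(z+\frac{\bar\Phi(z)}{\phi(z)}\Big)+\Big(\mathbf K_1-\frac{\mathbf K_2}2\Big)\log n-\frac{\mathbf K_2}2\log\log n+O(1).$$

The second term equals $-\sqrt{\mathbf Vn\log n}+O(\sqrt{n/\log n})$. It does not involve the fading variance $\mathbb V[C(G)]$, which first appears at order $\log n$.

*Remark 1.* Since $\mathbf C(P)>\mathbf C(\bar P)$, Theorem 1 shows that [4, Theorem 4] fails for non-constant fading. At powers excluded by (A3), this follows by lowering $\bar P$ slightly. The proof in [4] applies McDiarmid's inequality to the codeword power as a function of the gains. Boundedness of that function gives differences of order $1$, whereas the argument needs order $1/n$. A transmitter that switches off according to the first few gains has no such concentration.

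*Remark 2.* Setting $H\equiv1$ formally gives $\mathbf K_1-\frac12=\frac{6+6P+4P^2+P^3}{6(1+P)^2(2+P)}$, which is the Gaussian channel skewness of [12]. Assumption (A1) is nevertheless needed in Theorem 1. Without it, $\mathbf{LT}$ bounds the energy of every transmitted word.

## V. Numerical Example

Let $H^2$ equal $1/2$ or $2$ with equal probability, and take $n_c=10$, $\epsilon=0.1$ and $\bar P=2.475$. Then $\lambda=4$ and $G\in\{1,7\}$, so that
$$\mathbf C(P)=\log2\approx0.6931,\qquad \mathbf V=\tfrac{111}{256},\qquad \mathbf K_1\approx0.706,\qquad \mathbf K_2\approx1.201 .$$
The table lists $\Theta(n,\ell)/n$ in nats per channel use. The entries omit the $O(1/n)$ remainder, so they are approximations and not bounds.

| $n$ | causal, $\ell=0$ | non-causal, $\ell=B$ |
|---|---|---|
| $10^4$ | 0.6745 | 0.6768 |
| $10^5$ | 0.6865 | 0.6870 |
| $10^6$ | 0.6908 | 0.6910 |

For comparison, the rate bounds of [4] tend to $\mathbf C(\bar P)\approx0.6575$.

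## VI. Conclusion

Under (A1)–(A3), we have found the maximal code size under the long term constraint up to a constant factor, uniformly in the look-ahead. Look-ahead helps the transmitter choose which codewords to abandon, which gives the $\sqrt\ell$ term of (1). It also leaves more time to compensate for late fades, which reduces the last term. We have not determined the bounded remainder, and we have not treated an atom at the cutoff or the short term constraint.

## Appendix A

### Notation for the proofs

Throughout, $n$ is large. Positive constants $c,K$ may change from line to line. They depend only on the law of $H$ and on $n_c,\bar P,\epsilon$.

We write $X=O_*(x)$ if $\|X\|_p\le K_px$ for every finite $p$. An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. If $X=O_*(x)$, then $\{|X|>n^\delta x\}$ is negligible for every fixed $\delta>0$. The variables that we estimate are all $O_*(n^K)$, so negligible events do not affect the estimates.

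For martingale differences $d_b=O_*(x_b)$, the inequalities of Burkholder and Minkowski give
$$\max_t\Big|\sum_{b\le t}d_b\Big|=O_*\Big(\big(\textstyle\sum_bx_b^2\big)^{1/2}\Big).\tag{2}$$

Put $\rho=s/(1-s)$. Given numbers $g_b\ge-1/4$, let $q(\mathbf y|\mathbf h)$ be the product density whose coordinates in block $b$ are $\mathcal N(0,\Sigma_b)$, where $\Sigma_b=1+(1+\rho)g_b$. Let $p(\mathbf y|\mathbf x,\mathbf h)$ be the channel density. For fixed $(\mathbf x,\mathbf h)$, define
$$i=\log\frac{p(\mathbf Y|\mathbf x,\mathbf h)}{q(\mathbf Y|\mathbf h)},\qquad \Lambda=-\frac1s\log\mathbb E\,e^{-si},\qquad v=\mathbb V[i],$$
where the averages are over the noise. Gaussian integration gives
$$\Lambda=\sum_b\Big\{\frac{(1-s)h_b^2\|\underline x_b\|^2}{2(1+g_b)}+n_cC(g_b)-\frac{n_c}{2\rho}\log\big(1+\rho\mathcal L(g_b)\big)\Big\},\tag{3}$$
$$v=\sum_b\Big\{\frac{h_b^2\|\underline x_b\|^2}{\Sigma_b^2}+\frac{n_c}2\Big(1-\frac1{\Sigma_b}\Big)^2\Big\}.\tag{4}$$

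Let
$$\lambda'=\lambda e^{-2s\mathbf V/\mu_0},\qquad a'=\frac{(1-s)P}{2\lambda'}=a+O(s),\qquad e_b=\frac{(1-s)\|\underline X_b\|^2}{2\lambda'} .$$
Then $\mathbf{LT}$ says that $\sum_be_b$ has mean at most $(1-\epsilon)na'$ for each message. For $\beta>0$, put $g=g(\beta,h)=(\beta\lambda'h^2-1)^+$ and
$$f(\beta,h)=n_c\beta\Big[C(g)-\frac{\log(1+\rho\mathcal L(g))}{2\rho}\Big],\qquad \omega(\beta,h)=\frac{(1+\rho)\mathcal L(g)}{2(1+\rho\mathcal L(g))}.$$
Let $r=\partial_\beta f$. Differentiation gives $r=f/\beta+n_c\omega$. If $g_b=g(\beta,h_b)$, the $b$th term $\Lambda_b$ of (3) satisfies
$$\Lambda_b\le\frac{f(\beta,h_b)+e_b}\beta,\tag{5}$$
with equality when $g_b>0$ or $\underline x_b=0$.

Let $\bar f=\mathbb Ef(1,H)$ and $\bar r=\mathbb Er(1,H)$, and put
$$S_t=\sum_{b\le t}\big(f(1,H_b)-\bar f\big),\qquad \sigma^2=\mathbb V[S_\ell].$$
By the mean central limit theorem [18], the distribution functions of $S_\ell$ and $\mathcal N(0,\sigma^2)$ are within $\mathbb E|S_1|^3/\mathbb ES_1^2\le K$ in $L^1(\mathbb R)$. Hence, for standard normal $Z$ and all real $y$,
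$$\big|\mathbb E(S_\ell-y)^+-\mathbb E(\sigma Z-y)^+\big|\le K.\tag{6}$$

Put $A=n_c\mu_0/2$, $m=\lceil1/s\rceil$ and $m_b=B-b+1+m$. Then $m$ is of order $\sqrt{n/\log n}$, and
$$\sum_b m_b^{-1/2}=O(\sqrt n),\qquad \sum_b m_b^{-1}=O(\log n),\qquad \sum_b m_b^{-3/2}=O(m^{-1/2}).$$
Define
$$\Xi=\mathbf K_2\sum_{t=1}^{B-\ell}\frac1{m_t},\qquad T^*=B\bar f+na'-na\bar\Phi(z)+\kappa\sigma-\Xi .$$
Lemma 1 in Appendix C shows that
$$\Theta(n,\ell)=T^*-\tfrac12z\nu+\log n+O(1).\tag{7}$$

Let $\zeta_b=r(1,H_b)-\bar r$ for $b\le B$, and $\zeta_b=0$ for $b>B$. Both proofs use the water level $\beta_b\lambda'$ in block $b$, where
$$\beta_b=\beta_0-\frac1A\sum_{t=1}^b\frac{\zeta_{t+\ell}}{m_t}.\tag{8}$$
For the upper bound we take $\beta_0=1$. For the lower bound we take, with a number $d=O(\sqrt n)$,
$$\beta_0=1+\frac{d-\sum_{j\le\ell}\zeta_j}{Am_1}.\tag{9}$$
In both cases, (2) gives
$$\beta_b-1=O_*\big((m_b+\ell)^{-1/2}\big).\tag{10}$$
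We project each $\beta_b$, $b\ge1$, onto $[1-\eta_b,1+\eta_b]$, where $\eta_b=n^{0.01}m_b^{-1/2}$. By (10), this changes (8) only on a negligible event.

### Lower bound: proof of Theorem 1

Let $T=T^*-K_0$, where the constant $K_0$ is chosen at the end, and use (9) with $d=T-B\bar r$. By Lemma 1(a), $|d|\le K\sqrt n$ for large $n$, with $K$ independent of $K_0$. Hence no constant below depends on $K_0$.

**Step 1: the codewords.** Each message has a label $\mathbf U\in\mathbb R^n$. For now, $\mathbf U$ is standard Gaussian and independent of the channel. Put $\omega_b=\omega(1,H_b)$, $\alpha=2n_c\mathbb E\omega_1^2$ and $D_0=0$. Let $\delta_b$ be the projection of $-2\omega_bD_{b-1}/(\alpha m_b)$ onto $[-\frac12,\frac12]$, and set
$$\underline W_b=\sqrt{1+\delta_b}\,\underline U_b,\qquad D_b=D_{b-1}+\omega_b\big(\|\underline W_b\|^2-n_c\big).\tag{11}$$
With $g_b=g(\beta_b,H_b)$, the codeword is
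$$\underline X_b=\frac{1+\rho}{H_b}\sqrt{\frac{g_b}{1+\rho\mathcal L(g_b)}}\;\underline W_b,\tag{12}$$
and $\underline X_b=0$ if $g_b=0$. This uses look-ahead $\ell$. Equality holds in (5), and $e_b=\beta_b\,\omega(\beta_b,H_b)\|\underline W_b\|^2$.

By Lemma 3 in Appendix E, $D_B=O_*(\sqrt m)$ and $\delta_b=O_*(m_b^{-1/2})$. Let
$$D_t'=\sum_{b\le t}\omega(\beta_b,H_b)\big(\|\underline W_b\|^2-n_c\big).$$
The function $\omega$ is Lipschitz in $\beta$ near $1$, uniformly in $h$. Given $\mathbf H$, the variable $\|\underline W_b\|^2-n_c$ is a martingale difference plus $n_c\delta_b$. So (2) and (10) give $D_B'-D_B=O_*(\log n)$. Since $\Lambda=\sum_br(\beta_b,H_b)+D_B'$, Lemma 1(d) yields
$$\Delta:=\Lambda-T=O_*(\sqrt m).\tag{13}$$

Write $L_b=\mathcal L((\lambda H_b^2-1)^+)$. The $b$th term of (4) equals
$$L_b(1-L_b)\|\underline U_b\|^2+\tfrac12n_cL_b^2+O_*(s+m_b^{-1/2}).$$
The main parts are i.i.d. with mean $n_c\mathbf V$. Hence $\sqrt v-\nu=O_*(z)$.

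To compute the energy, use $e_b=\beta_b\Lambda_b-f(\beta_b,H_b)$ and Lemma 1(b), which defines the quadratic loss $\mathcal Q$:
$$\sum_be_b=\Lambda-B\bar f-S_B+\mathcal Q+\sum_b(\beta_b-1)(D_b'-D_{b-1}')+O_*(1).$$
Sum the last series by parts. The boundary term $(\beta_B-1)D_B'$ is $O_*(1)$. Therefore
$$\sum_be_b=T-B\bar f+\Delta-S_\ell+\mathcal Q+\sum_{b=1}^{B-\ell}d_b+O_*(1),\tag{14}$$
where
$$d_b=\frac{\zeta_{b+\ell}D_{b-1}'}{Am_b}-\big(f(1,H_{b+\ell})-\bar f\big).$$
We have $d_b=O_*(b)$ and $\mathbb E[d_b\mid\mathbf U,H^{b+\ell-1}]=0$.

**Step 2: the decoder.** Let $\Pi$ be the density of $\mathbf W$ given $\mathbf H$, relative to the standard Gaussian law. Define
$$\Gamma=\log^+\Big[\Pi\sqrt{m/n}\,\big(1+D_B^2/m\big)\Big],\qquad \hat\imath=(1-s)i+s\Lambda-\Gamma .\tag{15}$$
Lemma 3 gives $\Gamma=O_*(1)$. The decoder computes $\hat\imath$ for the full codeword of each message and picks the largest.

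Suppose the other labels are independent, each with density at most twice the standard Gaussian density. Put $R=T-(1-s)z\nu/2$ and $M=\lfloor c\sqrt n\,e^R\rfloor$, with $c$ small. If the full codeword is sent, Lemma 4 and the union bound show that the error probability given $(\mathbf U,\mathbf H)$ is at most
$$\mathbb E\big[\min(1,e^{R-\hat\imath})\mid\mathbf U,\mathbf H\big]+O_*(1/n)=\mathbb P\big(\hat\imath\le R+\mathcal E\mid\mathbf U,\mathbf H\big)+O_*(1/n).$$
Here $\mathcal E$ is an independent exponential variable of mean $1$. The last event is
$$i\le\Lambda-\tfrac12z\nu-\frac{\Delta-\Gamma-\mathcal E}{1-s}.$$

Outside a negligible event, $|\Delta|\le n^{0.26}$ and $\Gamma+\mathcal E+|\sqrt v-\nu|\le n^{0.01}$. There Lemma 2 in Appendix D applies with a bounded error term. It bounds the probability over the noise by
$$\bar\Phi\big(z+(\Delta-2\Gamma-2\mathcal E-K)/\nu\big).$$
For $|x|\le1/z$, we have $\bar\Phi(z+x)\le\bar\Phi(z)-\phi(z)x+Kz\phi(z)x^2$. Also $\phi(z)=\nu/(na)$ and $s\Delta^2=O_*(1)$. So the error probability given $(\mathbf U,\mathbf H)$ is at most
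$$\bar\Phi(z)-\frac\Delta{na}+O_*(1/n).\tag{16}$$

**Step 3: switching off.** For the analysis, extend the gains to an infinite i.i.d. sequence. By (A1), there is $h_0$ for which the bits $\mathbf 1\{H_b>h_0\}$ are not constant. Let $\Omega$ be the value of their lexicographic distribution function at the observed bit sequence. Then $\Omega$ is uniform on $[0,1]$. The first $b$ bits confine it to an interval of length at most $e^{-cb}$.

Order the outcomes by decreasing $S_\ell$, breaking ties by $\Omega$. The initial segment of probability $p$ has the form
$$\mathcal O_p=\{S_\ell>y\}\cup\{S_\ell=y,\ \Omega\le x\}.$$
Let $\tau$ be the first $b$ at which the interval excludes $x$, so that $\mathbb P(\tau>b)\le2e^{-cb}$. The transmitter sends its codeword through block $\min(\tau,B)$. It sends the rest only if $\mathcal O_p$ occurs, which it knows by block $\tau$.

We need four estimates, with error bounds independent of $p$.

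1. Since $e_b\le K\|\underline U_b\|^2$, the mean energy spent outside $\mathcal O_p$, given $\mathbf U$, is at most $K\sum_be^{-cb}\|\underline U_b\|^2=O_*(1)$.
2. The event $\mathcal O_p\cap\{\tau<b\}$ is determined by $H^{b+\ell-1}$. Hence $|\mathbb E[d_b\mathbf 1_{\mathcal O_p}|\mathbf U]|\le Ke^{-cb/2}\,\mathbb E[d_b^2|\mathbf U]^{1/2}$. These bounds sum to $O_*(1)$.
3. Outside a negligible event, $\mathcal O_p$ is determined by $H^{\ell+m}$. So Lemma 1(c) gives $\mathbb E[\mathcal Q\mathbf 1_{\mathcal O_p}]=p\,\Xi+O(1)$.
4. The minimum over $y$ of $py+\mathbb E(\sigma Z-y)^+$ is $\sigma\phi(\Phi^{-1}(p))$. So (6) gives
$$\mathbb E[S_\ell\mathbf 1_{\mathcal O_p}]=py+\mathbb E(S_\ell-y)^+\ge\sigma\phi(\Phi^{-1}(p))-K.$$

**Step 4: choosing the labels.** Put $\Delta_p=\mathbb E[\Delta\mathbf 1_{\mathcal O_p}\mid\mathbf U]$. Apply Markov's inequality to $\mathbb E[\Delta^2|\mathbf U]/m$, to the bounds in Step 3, and to the conditional means of the absolute remainders in (14) and (16). We obtain a set $\mathcal U$ of labels, of Gaussian measure at least $1/2$, on which $|\Delta_p|\le K\sqrt m$ and, for all $p$,
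$$\mathbb P(\text{correct}\mid\mathbf U)\ge p\Phi(z)+\frac{\Delta_p}{na}-\frac Kn,\tag{17}$$
$$\mathbb E\Big[\sum_{b\text{ sent}}e_b\,\Big|\,\mathbf U\Big]\le p\,(T-B\bar f+\Xi)+\Delta_p-\sigma\phi(\Phi^{-1}(p))+K.\tag{18}$$
Draw all labels independently from the Gaussian law conditioned on $\mathcal U$. This meets the density requirement of Step 2.

The right side of (17) is continuous in $p$. For each label, choose the least $p$ that makes it equal to $1-\epsilon$. Then $p=1-\epsilon+O(n^{-1/2})$, and so $\sigma\phi(\Phi^{-1}(p))=p\kappa\sigma+O(1)$. Since $n(a-a')\bar\Phi(z)=O(1)$,
$$T-B\bar f+\Xi=na'\Phi(z)+\kappa\sigma-K_0+O(1).$$
Also $s\Delta_p=o(1)$. So the right side of (18) is at most
$$na'\Big(p\Phi(z)+\frac{\Delta_p}{na}\Big)-pK_0+K\le(1-\epsilon)na'-pK_0+K .$$

For a large enough constant $K_0$, every label in $\mathcal U$ therefore satisfies $\mathbf{LT}$. By (17), some choice of the $M$ labels has average error probability at most $\epsilon$. Finally,
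$$\log M=T-\tfrac12z\nu+\tfrac12z^2+\tfrac12\log n+O(1).$$
Since $z^2=\log n+O(1)$, the theorem follows from (7). ∎

## Appendix B

### Upper bound: proof of Theorem 2

Take any code of size $M$. Make it silent from the first block that would raise its energy above $n^3$. By Markov's inequality, this adds at most $\bar P/n^2$ to the error probability. Use (8) with $\beta_0=1$, and put
$$T=\min\big\{\log M-\log n+\tfrac12z\nu,\ T^*+\sqrt n\big\}.$$
By (7), it suffices to prove $T\le T^*+K$. We may assume $T\ge T^*$.

Below, $\Upsilon$ denotes a nonnegative $O_*(1)$ variable that may change from line to line. We use the following fact for each fixed $c>0$:
$$\text{if }J_t=O_*(t^{0.8})\text{ for all }t\ge1,\text{ then }|J_t|\le ct+\Upsilon\text{ for all }t\text{ at once}.\tag{19}$$
Indeed, the $p$th moment of $\max_t(|J_t|-ct)^+$ is at most $\sum_t(ct)^{p-k}\mathbb E|J_t|^k$, which is bounded when $k$ is large.

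Define
$$E_t=\sum_{b\le t}\frac{e_b}{\beta_b},\qquad \Psi=\sum_{b=1}^B\frac{f(\beta_b,H_b)}{\beta_b}.$$

**Step 1: the auxiliary output law.** Fix $\beta_*\in(0,1)$ with $\mathbb P(\beta_*^2\lambda H^2>1)>0$. Call block $b$ *strong* if $\beta_*^2\lambda H_b^2>1$. For $0\le t\le B$, put
$$w_b=\frac1{1+g(\beta_*\beta_b,h_b)}\quad(b\le t),\qquad w_b=\frac1{1+g(\beta_b,h_b)}\quad(b>t).$$
Fix a small $\theta_0>0$. For integers $j$ with $\theta=j/\sqrt n\in[-\theta_0,\theta_0]$, let $q_{t,j}$ be the density $q$ of Appendix A with
$$\frac1{1+g_b}=w_b(1+\theta w_b).$$
Let $\bar q=\sum_{t,j}c_{t,j}q_{t,j}$, where the weights are proportional to $(1+t)^{-2}(1+j^2)^{-1}$ and sum to $1$. Put $\gamma=T-z\nu/2$ and
$$\pi=\mathbb P\Big(\log\frac{p(\mathbf Y|\mathbf X,\mathbf H)}{\bar q(\mathbf Y|\mathbf H)}>\gamma\ \Big|\ \mathbf X,\mathbf H\Big).$$
For each $\mathbf h$, the decoding sets are disjoint. Correct decoding with log ratio at most $\gamma$ therefore has probability at most $e^\gamma/M\le1/n$. Hence
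$$\mathbb E\pi\ge1-\epsilon-2/n.\tag{20}$$

**Step 2: the energy needed for a given reliability.** We show that there are constants $c_0,c_1>0$ with the following property. Outside a negligible event, whenever $E_B\le2na$, $E_t\le c_1t$, $|u|\le2\sqrt{\log n}$ and $\pi\ge\Phi(u)$, we have
$$\Psi+E_B\ge T+\nu(u-z)+c_0t-Kz|u-z|-\Upsilon.\tag{21}$$
The term $c_0t$ penalizes a transmitter that spends little energy in the first $t$ blocks.

Let $\Lambda(\theta)$ and $v(\theta)$ be (3) and (4) for the densities of Step 1. The derivative $\partial_\beta(f/\beta)=n_c\omega/\beta$ is nonnegative. In strong blocks it is at least $c$ on $[\beta_*\beta_b,\beta_b]$. By (19), at least $ct-\Upsilon$ of the first $t$ blocks are strong. So for small $c_0,c_1$, (5) gives
$$\Lambda(0)\le\Psi+E_B-ct+(\beta_*^{-1}-1)E_t+\Upsilon\le\Psi+E_B-3c_0t+\Upsilon .$$

The condition $E_B\le2na$ implies $\sum_bw_bh_b^2\|\underline x_b\|^2\le Kn$, and so $v(\theta)\le Kn$. For small $\theta_0$, the strong blocks give $v(\theta)\ge cn$ outside a negligible event. Differentiating (3) gives $|\Lambda''(\theta)|\le Kn$ and
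$$\mathcal D:=\Lambda'(0)=\tfrac12\sum_b\big[w_b^2h_b^2\|\underline x_b\|^2-n_cw_b(1-w_b)\big]+O(ns).$$
In particular, $|\mathcal D|\le Kn$. Comparison with (4) gives
$$v(\theta)=2\mathcal D+n_c\sum_b\big[w_b(1-w_b)+\tfrac12(1-w_b)^2\big]+O(ns+n|\theta|).$$
For $b>t$, the bracket equals $V((\lambda h_b^2-1)^+)+O(s+|\beta_b-1|)$. By (2) and (10),
$$|v(\theta)-\nu^2|\le K(|\mathcal D|+t+ns+n|\theta|)+\sqrt n\,\Upsilon .$$

Choose the grid point $\theta$ nearest to $-c\mathcal D/n$, with $c$ small, and put $\chi=(|\mathcal D|+t)/\sqrt n$. Taylor's theorem gives
$$\Lambda(\theta)+\log(1+j^2)\le\Lambda(0)-c\mathcal D^2/n+K .$$
Using $2\log(1+t)\le c_0t+K$ and $t^2/n\le t$, we obtain
$$\Lambda(\theta)+\log\frac1{c_{t,j}}\le\Psi+E_B-c_0t-c\chi^2+\Upsilon,\qquad \big|\sqrt{v(\theta)}-\nu\big|\le K(\chi+z)+\Upsilon .\tag{22}$$

Since $\bar q\ge c_{t,j}q_{t,j}$, the information density for $q_{t,j}$ exceeds $\gamma+\log c_{t,j}$ with probability at least $\Phi(u)$. Lemma 2 then gives
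$$\Lambda(\theta)+\log\frac1{c_{t,j}}\ge T+\nu(u-z)-K\big[1+(z+\chi+\Upsilon)|u-z|+s(z+\chi+\Upsilon)^2\big].$$
We have $(u-z)^2\le Kz|u-z|$ and $sz^2\to0$. By the inequality of arithmetic and geometric means, the last term is at most $c\chi^2+Kz|u-z|+\Upsilon$ in absolute value, with the same $c$ as in (22). This proves (21).

**Step 3: the use of causality.** Let $\mathcal F_t$ be generated by the message, the encoder's randomness and $H^{\min(t+\ell,B)}$. Before projection, $\beta_t$ is a martingale for this filtration. Since $e_b/\beta_b$ is $\mathcal F_b$-measurable,
$$\mathbb E[\beta_BE_B]=\mathbb E\sum_be_b+o(1)\le(1-\epsilon)na'+o(1).\tag{23}$$

Put $F=\beta_B(T-\Psi)$ and $F_t=\mathbb E[F|\mathcal F_t]$. The martingale property also gives
$$F_0=T-\sum_b\mathbb E[f(\beta_b,H_b)\mid\mathcal F_0]+O_*(1).$$
We evaluate the sum by Lemma 1(b). By (8) and Lemma 1(a), its linear terms contribute
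$$-\frac{\mathbb V[\zeta_1]}A\sum_{t\le B-\ell}\frac1{m_t}=-2\Xi+o(1).$$
By Lemma 1(c), $\mathbb E[\mathcal Q|\mathcal F_0]=\Xi+O_*(1)$. Thus $F_0=T-B\bar f-S_\ell+\Xi+O_*(1)$, that is,
$$N:=F_0+na\bar\Phi(z)=T-T^*+na'+\kappa\sigma-S_\ell+O_*(1).\tag{24}$$
In particular, $N=na+O_*(ns)$.

For $t\le B-\ell$, replace $H_{t+\ell}$ by an independent copy. At most $m_t$ of the levels $\beta_b$ change, each by $O_*(1/m_t)$. Hence $\Psi$ changes by $O_*(1)$ and $F$ by $O_*(n/m_t)$. Conditioning on $\mathcal F_t$ gives $F_t-F_{t-1}=O_*(n/m_t)$. Later increments vanish.

Let $I_t=\mathbf 1\{E_t>c_1t\}$, so that $I_0=0$. Write $F=F_0+J^0+J^1$, where
$$J^1=\sum_tI_{t-1}(F_t-F_{t-1}),\qquad J^0=\sum_t(1-I_{t-1})(F_t-F_{t-1}).$$
Both are martingale transforms, so $\mathbb EJ^1=0$. By (2), their partial sums up to time $t$ are $O_*(\sqrt t)$ for $t\le B/2$, and $O_*(n/\sqrt m)$ for larger $t$. In both cases they are $O_*(t^{0.8})$.

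Let $t_0$ be the last $t\le B$ with $I_t=0$. Every $t$ with $I_t=1$ is at most $E_B/c_1$. Therefore (19) gives
$$|J^0|\le\tfrac12c_0t_0+\Upsilon,\qquad |J^1|\le\tfrac14E_B+\Upsilon.\tag{25}$$

**Step 4: a pointwise inequality.** We claim that, outside a negligible event,
$$\pi N\le\beta_BE_B-J^1+\Upsilon.\tag{26}$$
We may assume $|N/(na)-1|\le0.1$. If $E_B>2na$ or $\pi<n^{-2}$, then (26) follows from (25), because $\beta_B=1+o(1)$.

Otherwise put $u=\min\{\Phi^{-1}(\pi),2\sqrt{\log n}\}$. Then $|u|\le2\sqrt{\log n}$ and $\Phi(u)\le\pi\le\Phi(u)+n^{-2}$. Apply (21) with $t=t_0$, multiply by $\beta_B$, and use (25):
$$\beta_BE_B-J^1\ge F_0+\beta_B\nu(u-z)-Kz|u-z|-\Upsilon.\tag{27}$$

Let $\mathcal B(u)=\bar\Phi(u)-\bar\Phi(z)+\phi(z)(u-z)$. Then
$$\mathcal B(u)\ge c\,\phi(z)\min\{z(u-z)^2,|u-z|\}.$$
For $|u-z|\le1/z$, this follows from $\bar\Phi''(u)\ge cz\phi(z)$. For the other $u\ge0$ it follows by convexity, and for $u<0$ we have $\mathcal B(u)\ge1/4$.

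Since $(N-na)\bar\Phi(z)=O_*(1)$,
$$\pi N\le F_0+\frac N{na}\nu(u-z)-N\mathcal B(u)+\Upsilon .$$
Subtract this from (27), and put $\vartheta=|\beta_B-N/(na)|+Ks=O_*(m^{-1/2})$. Outside a negligible event $\vartheta$ is small, so
$$\begin{aligned}\beta_BE_B-J^1-\pi N&\ge\nu\big[c\min\{z(u-z)^2,|u-z|\}-\vartheta|u-z|\big]-\Upsilon\\&\ge-K\vartheta^2\nu/z-\Upsilon .\end{aligned}$$
As $\nu/z\le m$, we have $\vartheta^2\nu/z=O_*(1)$. This proves (26).

**Step 5: averaging.** Take expectations in (26) and use (23) and (24). For every real $y$,
$$(T-T^*+na'+\kappa\sigma-y)\,\mathbb E\pi\le(1-\epsilon)na'+\mathbb E(S_\ell-y)^++K .$$
Choose $y=\sigma\Phi^{-1}(\epsilon)$. By (6), $\mathbb E(S_\ell-y)^+\le(1-\epsilon)(\kappa\sigma-y)+K$. The factor multiplying $\mathbb E\pi$ is positive and $O(n)$. So (20) gives $(1-\epsilon)(T-T^*)\le K$. ∎

## Appendix C

Put $A_b=\frac{n_c}2\mathbf 1\{\lambda H_b^2>1\}$, so that $\mathbb EA_b=A$, and let $\mathcal Q=\frac12\sum_bA_b(\beta_b-1)^2$.

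**Lemma 1.**

*(a) Relation (7) holds. Moreover, $B\bar r=B\bar f+na'+O(\log n)$ and $\mathbb V[\zeta_1]/(2A)=\mathbf K_2+O(s)$.*

*(b) For either choice of $\beta_0$,*
$$\begin{aligned}\sum_bf(\beta_b,H_b)&=B\bar f+S_B+\sum_b(\beta_b-1)\,r(1,H_b)+\mathcal Q+O_*(1)\\&=B\bar f+S_B+\sum_b(\beta_b-1)\,r(\beta_b,H_b)-\mathcal Q+O_*(1).\end{aligned}$$

*(c) For either choice of $\beta_0$, we have $\mathbb E\mathcal Q=\Xi+O(1)$. Also $\mathcal Q=\mathcal Q'+O_*(1)$ for some $\mathcal Q'$ independent of $H^{\ell+m}$.*

*(d) With the choice (9), $\sum_br(\beta_b,H_b)=B\bar r+d+O_*(\sqrt m)$.*

*Proof.* (a) Regard $C$ and $\mathcal L$ as functions of $\theta$ when the water level is $\lambda e^\theta$. Then
$$\partial_\theta(C-\mathcal L/2)=\mathcal L/2,\qquad \partial_\theta\mathcal L=(1-\mathcal L)\mathbf 1\{\mathcal L>0\}$$
almost everywhere. By (A3),
$$\mathbb E\mathcal L=\mu_1+\theta(\mu_0-\mu_1)+O(\theta^2),\qquad \mathbb E\mathcal L^2=\mu_2+2\theta(\mu_1-\mu_2)+O(\theta^2).$$
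Take $\theta=\log(\lambda'/\lambda)$, expand $\log(1+\rho\mathcal L)$, and use $\mathbf V=\mu_1-\mu_2/2$. This gives
$$\frac{\bar f}{n_c}+a'=\mathbf C(P)-\frac{s\mathbf V}2+\frac{\mu_0\theta^2}4+s\theta\mathbf V+s^2\Big(\frac{\mu_2}4-\frac{\mu_3}6\Big)+O(s^3),$$
$$\mathbb E\,\omega(1,H)-a'=\frac{\mu_0\theta}2+s\mathbf V+O(s^2).$$
Since $\theta=-2s\mathbf V/\mu_0$, the second line proves the claim about $\bar r$. The first line becomes
$$B\bar f+na'=n\mathbf C(P)-\tfrac12z\nu+(\mathbf K_1-1)z^2+o(1).$$

Uniformly in $H$, $f(1,H)/n_c$ is within $O(s^2)$ of the variable defining $\mathbf V_n'$. Hence $\sigma=n_c\sqrt{\ell\mathbf V_n'}+o(1)$. Also $na\bar\Phi(z)=\nu\bar\Phi(z)/\phi(z)$ and
$$\sum_{t\le B-\ell}\frac1{m_t}=\log\frac{B+m}{\ell+m}+O(1).$$
Together these give (7). The variance claim follows from the uniform estimate $r(1,H)=n_cC(G)+O(s)$.

(b) The derivative $\partial_\beta^2f$ equals $\frac{n_c}{2\beta}(1+O(s))$ above the cutoff and $0$ below it, and $r$ is continuous. Let $N_b=\mathbf 1\{|\lambda H_b^2-1|\le K\eta_b\}$. Since $s\le\eta_b$,
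$$|\partial_\beta^2f(\beta,H_b)-A_b|\le K(\eta_b+N_b)\quad\text{for almost all }\beta\in[1-\eta_b,1+\eta_b].\tag{28}$$
The $N_b$ are independent, and $\mathbb EN_b\le K\eta_b$ by (A3). So (2) gives
$$\sum_b\eta_b(\eta_b+N_b)=O_*(n^{0.03}),\qquad \sum_b\eta_b^2(\eta_b+N_b)=O_*(1).\tag{29}$$
Both identities now follow from Taylor's theorem with integral remainder, applied at $1$ and at $\beta_b$ respectively.

(c) The gain $H_b$ enters $\beta_b$ only through a term that is $O_*(1/m_b)$. Hence
$$\mathbb E[A_b(\beta_b-1)^2]=A\,\mathbb E(\beta_b-1)^2+O(m_b^{-3/2}).$$
Summing over $b$ and using $\beta_0-1=O_*(n^{-1/2})$, we get
$$\mathbb E\mathcal Q=\frac{\mathbb V[\zeta_1]}{2A}\sum_{t\le B-\ell}\frac{m_t-m}{m_t^2}+O(1)=\Xi+O(1).$$

To form $\mathcal Q'$, first delete the terms with $b\le\ell+m$. By (10), they sum to $O_*(1)$. In the remaining terms, replace $\beta_0$ by $1$ and omit $t\le m$ from (8). This changes each $\beta_b$ by $O_*(n^{-1/2})$. It therefore changes the sum by $O_*(n^{-1/2}\sum_bm_b^{-1/2})=O_*(1)$.

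(d) By (28) and (29),
$$\sum_br(\beta_b,H_b)=B\bar r+\sum_b\zeta_b+\sum_bA_b(\beta_b-1)+O_*(n^{0.03}).$$
Consider $\sum_b(A_b-A)(\beta_b-1)$. Split $\beta_b-1$ into its terms in $\zeta_j$ with $j<b$, $j>b$ and $j=b$, and include the constant in the first part. We obtain a martingale, a martingale in reversed time, and a sum of $O_*(1/m_b)$ terms. By (2), the total is $O_*(\log n)$. Finally, (8) and (9) give, outside a negligible event,
$$\sum_b\zeta_b+A\sum_b(\beta_b-1)=d-Am(\beta_B-1).$$
By (10), the right side is $d+O_*(\sqrt m)$. ∎

## Appendix D

**Lemma 2.** *Let $i,\Lambda,v$ be as in Appendix A, with $cn\le v\le Kn$. If $|u|\le2\sqrt{\log n}$ and $\mathbb P(i\le\gamma)=\bar\Phi(u)$, then*
$$\Big|\gamma-\Lambda+\tfrac12z\nu+\nu(u-z)\Big|\le K\Big[1+\big(z+|\sqrt v-\nu|\big)|u-z|+s(\sqrt v-\nu)^2\Big].$$

*Proof.* We use Cramér's theorem in the form of [19, Theorem 2.1]. Suppose $X$ has mean $0$, variance $1$ and cumulants $|k_j|\le(j-2)!/\Delta^{j-2}$ for $j\ge3$. Let $I$ be the Legendre transform of its cumulant generating function. Then, with universal constants,
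$$\mathbb P(X\ge x)=e^{x^2/2-I(x)}\,\bar\Phi(x)\big(1+O((1+x)/\Delta)\big),\qquad 0\le x\le c\Delta .$$

We have $i-\mathbb Ei=\sum_k[a_kZ_k+\frac12l_k(1-Z_k^2)]$ for real $a_k$ and $|l_k|\le1$. This law is continuous. The cumulant generating function of one summand is
$$\frac{t^2a_k^2}{2(1+tl_k)}+\frac{tl_k-\log(1+tl_k)}2 .$$
So the $j$th cumulant of $i$ is at most $j!\,v/2$ in absolute value for $j\ge2$. The theorem applies to $X=(\mathbb Ei-i)/\sqrt v$ and to $-X$, with $\Delta=\sqrt v/3$.

For $|x|\le3\sqrt{\log n}$, Taylor expansion gives $x^2/2-I(x)=k_3x^3/6+O(x^4/n)$. For $x\ge-1$, the ratio $\phi(x)/\bar\Phi(x)$ is at least $c(1+|x|)$ and equals $x+O(1/(1+|x|))$. The correction factors can therefore be moved into the argument:
$$\mathbb P(X\ge x)=\bar\Phi\big(x-k_3x^2/6+O(n^{-1/2})\big),\qquad |x|\le3\sqrt{\log n}.$$
For negative $x$, this is obtained from the result for $-X$.

Let $v_3$ be the third cumulant of $i$, so that $|v_3|\le3v$. Inverting the last relation and expanding $\Lambda$ in $s$ give
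$$\gamma=\mathbb Ei-u\sqrt v+\frac{v_3u^2}{6v}+O(1),\qquad \Lambda=\mathbb Ei-\frac{sv}2+\frac{s^2v_3}6+O(ns^3).$$
With $\chi=\sqrt v-\nu$, subtraction gives
$$\gamma-\Lambda=\tfrac12z\nu-u\nu+(z-u)\chi+\tfrac12s\chi^2+\frac{v_3}{6v}(u-z-s\chi)(u+s\sqrt v)+O(1).$$
The lemma follows from $|u+s\sqrt v|\le Kz$ and $sz|\chi|\le s\chi^2+o(1)$. ∎

## Appendix E

The recursion (11) imitates the drift of a Brownian bridge. The next lemma shows that it is almost as efficient as conditioning on $D_B$, although it is causal.

**Lemma 3.** *For standard Gaussian $\mathbf U$, we have $D_b=O_*(\sqrt{m_b})$, $\delta_b=O_*(m_b^{-1/2})$ and $\log\Pi=\frac12\log(n/m)+O_*(1)$.*

*Proof.* Put $k_b=2n_c\omega_b^2/\alpha$ and $\xi_b=\omega_b(\|\underline U_b\|^2-n_c)$. The $k_b$ are bounded and i.i.d. with mean $1$, and $\mathbb E\xi_b^2=\alpha\ge c$. Define $\tilde D_0=0$ and
$$\tilde D_b=(1-k_b/m_b)\tilde D_{b-1}+(1+\delta_b)\xi_b .$$
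By (2), outside a negligible event depending only on $\mathbf H$, all partial sums of $(k_b-1)/m_b$ lie in $[-1,1]$. Then
$$0\le\prod_{t<j\le b}(1-k_j/m_j)\le Km_b/m_t .$$
Given $\mathbf H$, the variables $(1+\delta_b)\xi_b$ are martingale differences with bounded moments. So (2) gives $\tilde D_b=O_*(\sqrt{m_b})$. Outside a negligible event, induction on $b$ now shows that the projection defining $\delta_b$ is never active and that $D_b=\tilde D_b$. This proves the first two claims.

Put $R_b=D_{b-1}/m_b$. Multiplying the conditional Gaussian densities gives
$$\log\Pi=\tfrac12\sum_b\big[\delta_b\|\underline U_b\|^2-n_c\log(1+\delta_b)\big].$$
Hence
$$2\alpha\log\Pi=\sum_b\big[-2R_b\xi_b+k_bR_b^2+O_*(m_b^{-3/2})\big].$$
The recursion also gives
$$\frac{D_b^2}{m_{b+1}}-\frac{D_{b-1}^2}{m_b}=(1-2k_b)R_b^2+2R_b(1+\delta_b)\xi_b+\frac{\xi_b^2}{m_b}+O_*(m_b^{-3/2}).$$
Sum this over $b$ and add the previous display:
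$$2\alpha\log\Pi+\frac{D_B^2}m=\sum_b\frac\alpha{m_b}+\sum_b\Big[(1-k_b)R_b^2+2R_b\delta_b\xi_b+\frac{\xi_b^2-\alpha}{m_b}\Big]+O_*(1).$$
The bracketed terms are martingale differences for the filtration of $(H_b,\underline U_b)$, and they are $O_*(1/m_b)$. Their sum is $O_*(1)$ by (2). Finally, $\sum_b1/m_b=\log(n/m)+O(1)$. ∎

**Lemma 4.** *Suppose the full codeword (12) of a standard Gaussian label is sent. Outside a negligible set of $(\mathbf H,\mathbf Y)$, the metric (15) of an independent standard Gaussian label satisfies*
$$\mathbb P(\hat\imath\ge x\mid\mathbf H,\mathbf Y)\le Ke^{-x}/\sqrt n\qquad\text{for all real }x.$$

*Proof.* We use the Kolmogorov–Rogozin inequality [20, Chapter III]. Suppose that, among some independent variables, at least $cn$ put mass at most $1-c$ on every interval of length $c$. Then their sum puts mass at most $K/\sqrt n$ on every unit interval, where $K$ depends only on $c$.

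Fix $0<h_1<h_2$ with $\lambda h_1^2>1$ and $\mathbb P(h_1\le H\le h_2)>0$. Call block $b$ *good* if $H_b\in[h_1,h_2]$ and its first output lies in $[1,4]$. For small $c$, this is implied by the i.i.d. events
$$\{H_b\in[h_1,h_2],\ |U_{b,1}|\le c,\ Z_{b,1}\in[2,3]\}.$$
So at least $cn$ blocks are good, outside a negligible event. Fix such a pair $(\mathbf h,\mathbf y)$.

Put $\tilde\imath=(1-s)i+s\Lambda$. Then $q\,e^{\tilde\imath}=p^{1-s}q^se^{s\Lambda}$ is a probability density in $\mathbf y$. Completing the square and using (12) shows that it is the density of the channel
$$\underline Y_b=\sqrt{1+\rho\mathcal L(g_b)}\,\big(\sqrt{g_b}\,\underline W_b+\underline Z_b\big).$$
For standard Gaussian $\mathbf W$, this channel has output density $q$. Weighting the standard Gaussian law by $e^{\tilde\imath}$ therefore gives the posterior law $\tilde{\mathbb P}$ of $\mathbf W$. Under it, the coordinates are independent Gaussians. In the first coordinates of good blocks, the means are bounded and the variances lie in $[c,1]$.

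By (15), $\Pi\le e^\Gamma\sqrt{n/m}\,(1+D_B^2/m)^{-1}$. A change of measure gives
$$\mathbb P(\hat\imath\ge x\mid\mathbf h,\mathbf y)\le\sqrt{\frac nm}\;\tilde{\mathbb E}\Big[\frac{e^{-\hat\imath}\,\mathbf 1\{\hat\imath\ge x\}}{1+D_B^2/m}\Big].\tag{30}$$

Condition on the absolute values of all coordinates of $\mathbf W$. These determine $D_B$, $\Pi$ and $\Gamma$. The metric $\hat\imath$ is then a constant plus a sum of independent two-valued variables, one for each sign.

Except with $\tilde{\mathbb P}$-probability $e^{-cn}$, at least $cn$ good blocks have $|W_{b,1}|\in[1,2]$. In each of these, the two values differ by at least $c$ and each has probability at least $c$. Apply the Kolmogorov–Rogozin inequality to the intervals $[x+k,x+k+1)$, $k\ge0$. It bounds the conditional mean of $e^{-\hat\imath}\mathbf 1\{\hat\imath\ge x\}$ by $Ke^{-x}/\sqrt n$. On the exceptional set, that mean is at most $e^{-x}$.

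Under $\tilde{\mathbb P}$, the variable $D_B=\sum_b\omega_b(\|\underline W_b\|^2-n_c)$ is also a sum of independent terms, and $\omega_b\ge c$ in good blocks. The same inequality gives $\tilde{\mathbb E}[(1+D_B^2/m)^{-1}]\le K\sqrt{m/n}$. Substituting these bounds in (30) proves the lemma. ∎
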